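# Temporal-Difference Control Is Efficient When the Desirability Function Is Realizable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic KL-regularized control with bounded costs and unknown stochastic dynamics on arbitrary state and action spaces. An actor follows the soft greedy policy of a critic $Q$, and the critic learns from temporal-difference (TD) errors along the actor's trajectories. We prove that, in expectation, these errors linearly separate the current desirability function $e^{-Q/\lambda}$ from the optimal one, with a margin at least as large as the actor's regret. This reduces control to online linear optimization, without Bellman completeness, coverage, a rank condition or a simulator. If the optimal desirability lies in a known $d$-dimensional linear space, we obtain regret $O(\log^2K)$ after $K$ episodes, with a constant polynomial in $d$, the episode length, the cost scale and $1/\lambda$. If it is a positive combination of known nonnegative features, with log-weights in a known box, projected soft Q-learning on the log-weights has regret $O(\sqrt K)$, again with a polynomial constant. For a realizable finite class of critics with sup-norm diameter $L$, the regret is bounded independently of $K$, at the price of a factor $e^{L/\lambda}$ that we show to be necessary. For unregularized problems with a realizable finite class, unit value range and unique optimal actions with a constant gap, we deduce sample complexity polynomial in the number of actions, the episode length, the inverse accuracy and the logarithm of the class size.

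## 1 Introduction

Many learning controllers alternate between two steps. An actor optimizes against the current value estimate, and a critic refits that estimate on the resulting trajectories. Deep Value Model Predictive Control (DMPC), due to Farshidian, Hoeller and Hutter [1], has this form and builds on Lowrey et al. [2]. Its central idea is that the actor is a good importance sampler for the critic. The analysis in [1] bounds the divergence between the actor's trajectory law and the optimal one, assuming that the critic is already uniformly accurate. It leaves open whether the loop ever produces a good actor.

General reinforcement learning theory gives reasons for doubt. TD updates with function approximation can diverge [6, 7]. Realizability, the assumption that the critic class contains the optimal value function, is also weak. Even if the optimal action-value function is linear in known features, every algorithm can need exponentially many samples [11, 12]. Guarantees for stochastic systems therefore usually restrict the dynamics or their interaction with the class [13–17].

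We show that KL-regularized control behaves differently when critics are combined through their desirability functions $\Psi=e^{-Q/\lambda}$. This transformation linearizes the Bellman equation of path integral control [3, 4]. Uncontrolled noise destroys that linearity, but one inequality survives, and it is the one that learning needs. On the actor's own trajectories, the expected TD error correlates with the direction from $\Psi$ to $\Psi^*$ by at least the actor's regret (Theorem 1).

For episodic problems with bounded costs, this has four consequences.

1. Projected soft Q-learning has polynomial regret when the critic is a soft minimum of fixed features with trainable offsets and the class is realizable (Theorem 2). The result extends to the DMPC actor for undiscounted diffusions with regular bounded coefficients and enough noise in the actuated directions (Proposition 1).
2. Linear realizability of the desirability suffices for polylogarithmic regret (Theorem 3).
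3. A realizable class of $N$ critics with diameter $L$ can be learned with total regret proportional to $e^{L/\lambda}\log N$. The forward KL divergence, which is the objective of [1], is then summable over episodes (Theorem 4).
4. Without regularization, consider $A$ actions, episode length $T$, unit value range and unique optimal actions with gap $\Delta$. At fixed accuracy, $(AT)^{O(1/\Delta)}\log N$ episodes suffice for every realizable class of size $N$. An exponent of order $1/\Delta$ is necessary when $T\ge\Delta^{-2}$ (Theorem 5).

## 2 Problem Formulation

An episode has $T$ steps. At step $t$ the agent observes a state $s_t$ and draws an action $u_t$. The cost $c_t$ and the next state $s_{t+1}$ are then drawn from an unknown kernel. Costs are bounded, the state and action spaces are arbitrary measurable spaces, and the state includes the time index. Given a reference policy $\mu$ and a temperature $\lambda>0$, a policy $\pi$ has cost

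$$
J^\pi(s_1)=\mathbb E_\pi\sum_{t=1}^T\Big(c_t+\lambda\,\mathrm{KL}\big(\pi(\cdot|s_t)\,\|\,\mu(\cdot|s_t)\big)\Big),
\qquad V^*=\inf_\pi J^\pi .
$$

The agent runs policies $\pi_1,\dots,\pi_K$, one per episode, and cannot reset the system within an episode. The initial states $s_1^k$ are arbitrary and may depend on earlier episodes. The regret is

$$
\mathrm{Reg}_K=\sum_{k=1}^K\big(J^{\pi_k}(s_1^k)-V^*(s_1^k)\big).
$$

We write $\mathbb E_k$ for expectation given the earlier episodes and $s_1^k$.

## 3 Preliminaries

**Desirability.** A critic is a bounded measurable function $Q(s,u)$. It determines a desirability function, a state value and a soft greedy policy:

$$
\Psi=e^{-Q/\lambda},\qquad
V(s)=-\lambda\log\int\Psi(s,u)\,\mu(du|s),\qquad
\pi_Q(du|s)=e^{(V(s)-Q(s,u))/\lambda}\mu(du|s).
\tag{1}
$$

All state values vanish at time $T+1$. The TD error of $Q$ is

$$
\delta_t=c_t+V(s_{t+1})-Q(s_t,u_t).
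$$

The optimal critic $Q^*$ is the one whose TD errors have mean zero given $(s_t,u_t)$. Its state value is $V^*$, and its policy $\pi^*$ is optimal.

An assumption on the form of $Q^*$ does not restrict the dynamics. For any transition kernel, any critic $Q$ is optimal for the costs $c(s,u)=Q(s,u)-\mathbb E[V(s')\mid s,u]$.

**Cross Entropy.** Let $p^\pi$ and $p^*$ be the trajectory laws of $\pi$ and $\pi^*$. Summing the TD errors of $Q^*$ under $\pi$ gives the standard identity

$$
J^\pi(s_1)-V^*(s_1)=\lambda\,\mathrm{KL}(p^\pi\|p^*).
\tag{2}
$$

Regret is thus a cumulative reverse KL divergence. The cross-entropy objective of [1] corresponds to the forward divergence $\mathrm{KL}(p^*\|p^\pi)$.

**Certificates.** We call a critic $Q^\circ$ a *certificate* if

$$
Q^\circ(s,u)\ \ge\ \mathbb E\big[c_t+V^\circ(s_{t+1})\mid s_t=s,\ u_t=u\big]\quad\text{for all }(s,u).
\tag{3}
$$

This is the decrease condition commonly imposed on terminal costs in MPC. Backward induction shows that it implies $V^\circ\ge V^*$.

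The optimal critic is a certificate. More generally, suppose $\|Q-Q^*\|_\infty\le\varepsilon$. Adding $(2(T-t)+1)\varepsilon$ to $Q$ at time $t$ gives a certificate with $V^\circ(s_1)\le V^*(s_1)+2T\varepsilon$. Certificates therefore also cover approximate realizability.

## 4 Desirability Actor-Critic

**Critic.** We use two parametrizations. Both combine desirability functions linearly.

The *soft-minimum critic* has known features $\varphi_1,\dots,\varphi_d$ and trainable offsets $\alpha\in[0,D]^d$:

$$
Q_\alpha=-\lambda\log\sum_{i=1}^d e^{-(\alpha_i+\varphi_i)/\lambda}.
\tag{4}
$$

Features may take the value $+\infty$, provided $Q_\alpha$ is bounded. In particular, each time step can have its own offsets. Starting from $\alpha^1=0$, the critic takes one projected TD step per episode:

$$
\alpha^{k+1}=\mathrm{Proj}_{[0,D]^d}\big(\alpha^k+\kappa\,\xi^k\big),
\qquad
\xi^k=\sum_{t=1}^T\delta_t\,\nabla_\alpha Q_{\alpha^k}(s_t,u_t).
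\tag{5}
$$

This is a gradient step on the squared Bellman error with the target held fixed, as in soft Q-learning [5] and DMPC.

The *ensemble critic* keeps a probability measure $\nu_k$ on a set $\Theta$ of desirability functions and uses its mean $\Psi_k=\int\Psi\,d\nu_k$. Let $\delta_t$ be the TD errors of this mean critic in episode $k$. Each candidate $\Psi\in\Theta$ receives the score

$$
X_k(\Psi)=\sum_{t=1}^T\Big(1-\frac{\Psi(s_t,u_t)}{\Psi_k(s_t,u_t)}\Big)\delta_t .
\tag{6}
$$

The measure is then reweighted:

$$
d\nu_{k+1}(\Psi)\ \propto\ \exp\big(\eta X_k(\Psi)-\eta^2X_k(\Psi)^2\big)\,d\nu_k(\Psi).
\tag{7}
$$

**Actor.** The actor follows the soft greedy policy (1) of the current critic. It uses no exploration bonus. Section 5.3 treats the model-based actors of DMPC.

**Actor-Critic Interaction.** In each episode the actor generates one trajectory, and the critic applies (5) or (7) to it. With $A$ actions, update (5) costs $O(dA)$ operations per time step. Update (7) requires averaging over $\Theta$, so our guarantees for it concern the number of episodes and not the running time.

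## 5 Properties

### 5.1 Role of the Actor

The first theorem explains why the actor's own trajectories are the right training data.

**Theorem 1.** *Let $Q$ be any critic and $Q^\circ$ any certificate. For every initial state,*

$$
J^{\pi_Q}(s_1)-V^\circ(s_1)\ \le\
\mathbb E_{\pi_Q}\sum_{t=1}^T\Big(1-\frac{\Psi^\circ(s_t,u_t)}{\Psi(s_t,u_t)}\Big)\delta_t ,
\tag{8}
$$

*where $\delta_t$ is the TD error of $Q$.*

*Proof.* See Appendix A.1. ∎

For $Q^\circ=Q^*$, the left side is the regret of one episode. The right side is affine in $\Psi^\circ$, vanishes at $\Psi^\circ=\Psi$, and can be estimated without bias from one trajectory. A suboptimal actor therefore produces a hyperplane separating its critic from the optimal one. It does not have to cover the states visited by $\pi^*$.

The quantity $\lambda(1-\Psi^\circ/\Psi)$ is the derivative of $Q$ as its desirability moves along the segment toward $\Psi^\circ$. This is why the critics of Section 4 are linear in $\Psi$.

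### 5.2 Role of the Critic

For update (5), let $G>0$ satisfy

$$
\mathbb E\,e^{|\xi_i|/G}\le2\quad\text{for all }i,\text{ all }\alpha\in[0,D]^d\text{ and all initial states}.
\tag{9}
$$

If all TD errors are bounded by $B$, one can take $G=2TB$.

**Theorem 2.** *Suppose that some $Q_{\alpha^\circ}$ with $\alpha^\circ\in[0,D]^d$ is a certificate, and that $V^\circ-V^*\le\zeta$ at the initial states, where $\zeta\ge0$. Then update (5) with $\kappa=\lambda/(G\sqrt K)$ satisfies*

$$
\mathbb E\,\mathrm{Reg}_K\ \le\ 8\,d\,G\Big(1+\frac D\lambda\Big)\sqrt K+8\,\zeta K .
$$

*If $Q^*$ belongs to the class (4), this holds with $\zeta=0$.*

*Proof.* See Appendix A.2. ∎

Here $\zeta$ is a property of the best member of the class. Nothing is assumed about the accuracy of the critics encountered during training.

The ensemble critic allows features and coefficients of either sign, and it attains a faster rate.

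**Theorem 3.** *Suppose that $\Psi^*$ lies in a known linear space $\mathcal V$ of measurable functions of dimension $d$. Let $B\ge\lambda$ satisfy $|c_t|\le B/2$ and $0\le Q^*\le B/2$. Fix $K\ge1$ and $p\in(0,1)$, and put*

$$
\Theta=\{\Psi\in\mathcal V:\ e^{-B/(2\lambda)}\le\Psi\le1\},\qquad
\Lambda=d\Big(\frac B\lambda+\log 2K\Big)+\log\frac1p .
$$

*There are universal constants $C,C'$ such that update (7), started from the uniform measure on $\Theta$ with $\eta=\lambda/(16C\Lambda T^3B^2)$, satisfies*

$$
\mathrm{Reg}_K\ \le\ C'\,\frac{T^3B^2}{\lambda}\,\Lambda^2
$$

*with probability at least $1-p$.*

*Proof.* See Appendices A.3 and A.4. ∎

Ratios of desirability functions in $\Theta$ can be exponentially large in $B/\lambda$, yet the bound is polynomial in $B/\lambda$. The reason is that $\nu_k$ is log-concave, which prevents its mean from falling far below $\Psi^*$.

For a class without linear structure, a bound on its diameter is enough. One example is the set of all candidates within $L/2$ of a rough initial critic.

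**Theorem 4.** *Let $\mathcal F$ consist of $N\ge2$ critics with pairwise sup-norm distances at most $L$ and TD errors bounded by $B\ge\lambda$. Put $W=e^{L/\lambda}$, and start update (7) from the uniform measure on their desirability functions.*

*(a) Suppose $Q^*\in\mathcal F$ and $\eta=\lambda/(16WT^3B^2)$. With probability at least $1-p$, for all $K$,*

$$
\mathrm{Reg}_K\le64\,e^{L/\lambda}\,\frac{T^3B^2}{\lambda}\log\frac Np,
\qquad
\sum_{k=1}^K\mathrm{KL}(p^*\|p^{\pi_k})\le\Big(1+\frac{2TL}\lambda\Big)\frac{\mathrm{Reg}_K}\lambda .
$$

*(b) Suppose $K\ge4\log N$ and $\eta=\sqrt{(\log N)/K}\,/(WTB)$. Every certificate $Q^\circ\in\mathcal F$ satisfies*

$$
\mathbb E\sum_{k=1}^K\big(J^{\pi_k}(s_1^k)-V^\circ(s_1^k)\big)\le2WTB\sqrt{K\log N}.
$$

*(c) For every $L\ge2\lambda$ and integer $n\ge1$, there is such a class with $T=1$, $B=L$ and $N=\lceil e^{L/\lambda}\rceil^n$ for which the following holds. For sufficiently large $K$, every learner has*

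$$
\mathbb E\,\mathrm{Reg}_K\ge\frac{\lambda^2}{48L}\,e^{L/\lambda}\log N
$$

*on some realizable problem.*

*Proof.* See Appendices A.3 and A.5. ∎

The exponent involves only the disagreement between critics at a single state-action pair. It does not accumulate over the episode, although likelihood ratios between the corresponding trajectory laws can be exponential in $TL/\lambda$.

### 5.3 Role of the Running Cost and the Horizon

We now turn to the control-affine model of [1], without discounting:

$$
ds=(f+gu)\,dt+\sigma\,d\mathcal B,\qquad
J^\pi=\mathbb E\Big[q_f(s_T)+\int_0^T\big(q+\tfrac12u^\top Ru\big)dt\Big].
$$

Here $\mathcal B$ is standard Brownian motion and $R$ is positive definite. The coefficients $f,g,\sigma$ are bounded and Lipschitz, and $q,q_f$ are bounded. Critics are functions $V(t,s)\in C_b^{1,2}$. Put $\Xi=gR^{-1}g^\top$.

The DMPC actor solves a deterministic problem with terminal cost $V$ and running cost

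$$
l=-\partial_tV-f^\top\nabla V+\tfrac12\nabla V^\top\Xi\nabla V .
$$

By the chain rule, its objective equals $V(t,s)+\frac12\int\|u+R^{-1}g^\top\nabla V\|_R^2\,d\tau$. Its exact solution is therefore the greedy feedback $u=-R^{-1}g^\top\nabla V$.

The TD error becomes $d\delta=dV(t,s_t)+(q+\frac12u^\top Ru)\,dt$, with an additional atom $q_f(s_T)-V(T,s_T)$ at time $T$. A critic $V^\circ$ is a certificate if $V^\circ(T,\cdot)\ge q_f$ and

$$
\mathcal R^\circ:=\partial_tV^\circ+q+f^\top\nabla V^\circ-\tfrac12\nabla V^{\circ\top}\Xi\nabla V^\circ+\tfrac12\mathrm{Tr}\big(\sigma\sigma^\top\nabla^2V^\circ\big)\le0 .
$$

**Proposition 1.** *If $\sigma\sigma^\top\succeq\lambda\Xi$, then for every critic $V$ and certificate $V^\circ$ the DMPC actor satisfies*

$$
J^\pi-V^\circ(0,s_0)\le\mathbb E\int_{[0,T]}\big(1-e^{(V-V^\circ)(t,s_t)/\lambda}\big)\,d\delta .
$$

*Theorem 2 holds for critics $V_\alpha$ of the form (4) with $\varphi_i\in C_b^{1,2}$ and $\xi=\int\nabla_\alpha V_\alpha\,d\delta$.*

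*Proof.* See Appendix A.6. ∎

Path integral control requires the equality $\sigma\sigma^\top=\lambda\Xi$. Proposition 1 needs only an inequality, so additional noise is allowed in any direction.

Lookahead with the true costs reduces the approximation term. Return to the discrete model and let $T=nH$. Every $H$ steps, let the actor solve the $H$-step stochastic problem exactly with terminal cost $V$, and follow the resulting feedback for those steps. Write $\mathcal TV$ for the optimal value of that problem. At the replanning states $z_1,\dots,z_n$, put $\delta_j=\mathcal TV(z_j)-V(z_j)$. Call $V^\circ$ a certificate if $V^\circ\ge\mathcal TV^\circ$.

**Proposition 2.** *For bounded $V$ and a bounded certificate $V^\circ$, this actor satisfies*

$$
J^\pi(z_1)-V^\circ(z_1)\le\mathbb E\sum_{j=1}^n\big(1-e^{(V-V^\circ)(z_j)/\lambda}\big)\delta_j ,
$$

*and Theorem 2 holds with $\xi=\sum_j\delta_j\nabla_\alpha V_\alpha(z_j)$. Suppose further that each replanning time has its own offsets, and that $\|V_\alpha-V^*\|_\infty\le\varepsilon$ for some $\alpha\in[0,D-2n\varepsilon]^d$. Then one can take $\zeta=2\varepsilon T/H$.*

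*Proof.* See Appendix A.6. ∎

A longer horizon thus weakens the effect of approximation error, as in [1, 2]. In those works the error belongs to the learned critic. Here it belongs to the best critic in the class.

## 6 Results for Unregularized Control

Regularization can also serve as an algorithmic device. In this section there are $A\ge2$ actions, costs lie in $[-1,1]$, and the objective has no KL term. We denote its policy costs and optimal functions by $J_0^\pi$, $V_0^*$ and $Q_0^*$. *Average regret* means $K^{-1}\mathbb E\sum_k(J_0^{\pi_k}-V_0^*)(s_1^k)$. The algorithms use the uniform reference policy.

**Min-Plus Critics.** Linear realizability of $Q_0^*$ is exponentially hard [11]. Its min-plus analogue can be learned in polynomial time.

**Corollary 1.** *Suppose that $Q_0^*=\min_{i\le d}(\alpha^*_{t,i}+\varphi_i)$ at each time $t$, with known $[0,1]$-valued features and unknown $\alpha^*_{t,i}\in[0,1]$. For $\varepsilon\in(0,1]$, update (5) with a suitable temperature has average regret at most $\varepsilon$ after $O(d^2T^6\log^2(3dA)/\varepsilon^4)$ episodes.*

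**Action Gaps.** Say that the problem has *gap* $\Delta\in(0,1]$ if every state has a unique optimal action and all other actions satisfy $Q_0^*(s,u)\ge V_0^*(s)+\Delta$.

**Theorem 5.** *Suppose that the problem has gap $\Delta$ and that $Q_0^*$ belongs to a known class of $N\ge2$ functions with values in $[0,1]$.*

*(a) For $\varepsilon\in(0,\frac12]$, the ensemble algorithm with suitable parameters has average regret at most $3\varepsilon$ whenever*

$$
K\ge36\,(AT/\varepsilon)^{2+4/\Delta}\log N .
$$

*(b) Let $\Delta\le\frac14$ and $T\ge\Delta^{-2}$. There is such a class with $\log N\le\log(AT)/(4\Delta)$ for which, whenever $K\le\frac12(AT)^{1/(16\Delta)}$, every learner has average regret at least $\frac18$ on some problem satisfying the assumptions.*

Both statements are proved in Appendix A.7. The constant-gap lower bound of Wang, Wang and Kakade [12] uses exponentially many actions, so it is consistent with part (a).

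## 7 Related Work

The combination of trajectory optimization and value learning studied here comes from [1, 2]. Lowrey et al. [2] already use a log-sum-exp of an ensemble of value functions as an exploration heuristic. Our ensemble critic uses that aggregation, with learned weights and with its temperature tied to the control cost. The desirability transformation, Z-learning and the linear composition of desirability functions are due to the path integral and linearly solvable control literature [3, 4]. Those methods rely on an exactly linear Bellman equation, which we do not have.

Classical analyses of TD learning treat a fixed policy [7], or require sufficiently insensitive policy updates together with mixing conditions [8, 9]. Dong, Van Roy and Zhou [10] prove regret bounds for optimistic Q-learning with a fixed state aggregation. Aggregation is the special case of (4) in which exactly one feature is finite at each state-action pair. General guarantees use Bellman rank [13], Bellman eluder dimension [14] or coverability [15], and resets allow completeness to be dropped under coverability [16]. Zhao et al. [17] obtain logarithmic regret for KL-regularized problems in terms of an eluder dimension.

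The closest result in spirit is that of Zhou et al. [18]. They reduce KL-regularized control with deterministic transitions to online learning, assuming a realizable model of the reference policy's return distribution. To our knowledge, inequality (8) and the guarantees it gives for stochastic transitions are new.

An imperfect critic can also be corrected by search. Backtracking [19] and particle methods [20] tolerate constant multiplicative errors in the desirability, when the target is an exponential tilt of the reference trajectory law. Uncontrolled transitions remove that structure. Planners for general regularized problems [21, 22] use a simulator, and their bounds are not polynomial in the horizon. Theorem 4 handles a constant-factor error with a polynomial number of ordinary episodes, given a realizable class.

The online learning tools are borrowed. The weights (7) are the second-order exponential weights of Squint and MetaGrad [23, 24]. The volume argument in Appendix A.4 follows Blum and Kalai [25]. The potential in Appendix A.2 is the Bregman divergence of the logarithmic barrier, familiar from bandit algorithms [26].

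## 8 Conclusion and Future Work

We showed that a soft greedy actor generates the data needed to improve its critic, provided critics are combined linearly in the desirability. This gives polynomial guarantees for linear desirability classes, and for finite classes whose diameter is comparable to the temperature, under arbitrary stochastic transitions.

The gradient result trains offsets of fixed features. It does not cover training all layers of a neural network, replay buffers, or inexact trajectory optimization. We have not optimized the polynomial factors and report no experiments. Natural next questions are whether features can be learned while preserving the guarantee, and whether the rate of Theorem 3 can be attained by an update as cheap as (5).

## A Proof of Theorems

### A.1 Proof of Theorem 1

All expectations are under $\pi_Q$. Let $\delta_t^\circ$ be the TD error of $Q^\circ$ on the same trajectory, and define

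$$
a_t=e^{(V-V^\circ)(s_t)/\lambda},\qquad
w_t=e^{(Q-Q^\circ)(s_t,u_t)/\lambda},\qquad
X=\sum_{t=1}^T(1-w_t)\delta_t .
$$

Then $w_t=\Psi^\circ(s_t,u_t)/\Psi(s_t,u_t)$ and $a_{T+1}=1$.

*Actions.* By (1),

$$
\mathbb E[w_t\mid s_t]=e^{V(s_t)/\lambda}\int e^{-Q^\circ(s_t,u)/\lambda}\mu(du|s_t)=a_t .
\tag{10}
$$

*Transitions.* The definitions give $\delta_t-\delta_t^\circ=\lambda\log(a_{t+1}/w_t)$. Put

$$
\beta_t=a_{t+1}-w_t-w_t\log\frac{a_{t+1}}{w_t}.
$$

Since $\log x\le2(\sqrt x-1)$,

$$
\beta_t\ge\big(\sqrt{a_{t+1}}-\sqrt{w_t}\big)^2\ge0 .
\tag{11}
$$

We also have $w_t\delta_t=w_t\delta_t^\circ+\lambda(a_{t+1}-w_t-\beta_t)$. The weight $w_t$ is a positive function of $(s_t,u_t)$, so (3) gives $\mathbb E[w_t\delta_t^\circ]\le0$.

*Summation.* Use (10) to telescope, and then use $1-x\le-\log x$:

$$
\mathbb E\sum_tw_t\delta_t
\le\lambda(1-a_1)-\lambda\sum_t\mathbb E\beta_t
\le V^\circ(s_1)-V(s_1)-\lambda\sum_t\mathbb E\beta_t .
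$$

Because $V-Q=\lambda\log(d\pi_Q/d\mu)$,

$$
\mathbb E\sum_t\delta_t=\mathbb E\sum_t\big(c_t+V(s_t)-Q(s_t,u_t)\big)-V(s_1)=J^{\pi_Q}(s_1)-V(s_1).
$$

Subtracting yields

$$
\mathbb EX\ \ge\ J^{\pi_Q}(s_1)-V^\circ(s_1)+\lambda\sum_t\mathbb E\beta_t ,
\tag{12}
$$

which implies (8). ∎

### A.2 Proof of Theorem 2

Put $\eta=\kappa/\lambda=1/(G\sqrt K)$, and define

$$
y_i=\frac{\alpha_i-\alpha_i^\circ}\lambda,\qquad \Phi(\alpha)=\sum_{i=1}^d(e^{y_i}-y_i)>0 .
$$

The derivatives $\partial_iQ_\alpha=e^{-(\alpha_i+\varphi_i)/\lambda}/\Psi_\alpha$ are nonnegative and sum to one. They also satisfy $\sum_ie^{y_i}\partial_iQ_\alpha=\Psi^\circ/\Psi_\alpha$. The random sum in (8) is therefore

$$
X=\sum_i(1-e^{y_i})\,\xi_i .
$$

Projection moves each coordinate toward $\alpha_i^\circ$ without crossing it, so it cannot increase $\Phi$. Hence, with $y$ and $\xi$ evaluated in episode $k$,

$$
\Phi(\alpha^{k+1})-\Phi(\alpha^k)\le-\eta X+\sum_ie^{y_i}\big(e^{\eta\xi_i}-1-\eta\xi_i\big).
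$$

Since $\eta G\le1$, expanding the exponential and using (9) gives

$$
\mathbb E_k\big(e^{\eta\xi_i}-1-\eta\xi_i\big)\le(\eta G)^2\big(\mathbb E_ke^{|\xi_i|/G}-1\big)\le\frac1K .
$$

Moreover, $e^y\ge2y$ implies $\sum_ie^{y_i}\le2\Phi$.

Let $r_k=J^{\pi_k}(s_1^k)-V^*(s_1^k)\ge0$. Theorem 1 gives $\mathbb E_kX\ge r_k-\zeta$. With $\rho=1+2/K$, we obtain

$$
\mathbb E_k\Phi(\alpha^{k+1})\le\rho\,\Phi(\alpha^k)-\eta(r_k-\zeta).
$$

Take expectations, divide by $\rho^k$ and sum over $k$:

$$
\eta\sum_{k=1}^K\rho^{-k}(\mathbb Er_k-\zeta)\le\Phi(0)\le d\Big(1+\frac D\lambda\Big).
$$

The last step uses $-D/\lambda\le y_i\le0$ at $\alpha=0$. Finally, $1/8\le e^{-2}\le\rho^{-k}\le1$, which proves the bound. ∎

### A.3 Two Lemmas for the Ensemble Critic

The remainder in (12) controls the noise in the score of the optimal critic.

**Lemma 1.** *In the notation of A.1, let $Q^\circ=Q^*$. If $|\delta_t|\le B$ and $w_t\le W$, where $W\ge1$, then $\mathbb EX\ge0$ and*

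$$
\mathbb EX^2\le\frac{4WT^3B^2}\lambda\,\mathbb EX .
$$

*Proof.* Since $J^{\pi_Q}\ge V^*$, inequality (12) gives $0\le\sum_t\mathbb E\beta_t\le\mathbb EX/\lambda$.

The function $(1-\sqrt x)^2$ is convex. By (10) and Jensen's inequality, $\|1-\sqrt{a_t}\|_2\le\|1-\sqrt{w_t}\|_2$. By (11) and the triangle inequality,

$$
\|1-\sqrt{w_t}\|_2\le\|1-\sqrt{a_{t+1}}\|_2+(\mathbb E\beta_t)^{1/2}.
$$

Iterating backward from $a_{T+1}=1$ and applying Cauchy–Schwarz gives

$$
\mathbb E(1-\sqrt{w_t})^2\le T\sum_j\mathbb E\beta_j\le\frac T\lambda\,\mathbb EX .
$$

The claim follows from $X^2\le TB^2\sum_t(1-w_t)^2$ and $(1-w_t)^2\le4W(1-\sqrt{w_t})^2$. ∎

For update (7), write

$$
S_k(\Psi)=\sum_{j<k}\big(\eta X_j(\Psi)-\eta^2X_j(\Psi)^2\big),\qquad Z_k=\int e^{S_k}\,d\nu_1 .
$$

Then $d\nu_k=Z_k^{-1}e^{S_k}d\nu_1$ and $Z_1=1$. Since $\Psi_k$ is the mean of $\nu_k$, every trajectory satisfies

$$
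\int X_k\,d\nu_k=0 .
\tag{13}
$$

**Lemma 2.** *Let $B\ge\lambda$ bound the TD errors of the critics $\Psi_k$. Let $W\ge1$, $\tau=\log(1/p)$ and $\eta=\lambda/(16WT^3B^2)$. Suppose that for all $k\le K+1$:*

1. *$S_k(\Psi^*)\le\Gamma$;*
2. *$\Psi^*\le W\Psi_k$ pointwise whenever $S_k(\Psi^*)\ge-\tau$.*

*Then, with probability at least $1-p$, $\mathrm{Reg}_K\le64WT^3B^2(\Gamma+\tau)/\lambda$.*

*Proof.* Put $Y_k=\eta X_k(\Psi^*)$. Theorem 1 gives $\mathbb E_kY_k\ge\eta\,(J^{\pi_k}-V^*)(s_1^k)\ge0$.

Suppose $S_k(\Psi^*)\ge-\tau$. Then $|Y_k|\le\eta WTB\le1/16$, and Lemma 1 gives $\mathbb E_kY_k^2\le\frac14\mathbb E_kY_k$. Using $e^{-y+y^2}\le1-y+3y^2$ for $|y|\le\frac12$, we get

$$
\mathbb E_ke^{-Y_k+Y_k^2}\le1-\tfrac14\mathbb E_kY_k\le e^{-\mathbb E_kY_k/4}.
$$

Define

$$
M_k=\exp\Big(-S_k(\Psi^*)+\tfrac14\sum_{j<k}\mathbb E_jY_j\Big),
$$

and stop this process when it first exceeds $1/p$. Before that time, $S_k(\Psi^*)\ge-\tau$. The stopped process is therefore a nonnegative supermartingale starting at one. By Markov's inequality, it is stopped by time $K+1$ with probability at most $p$. On the complementary event,

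$$
\frac\eta4\,\mathrm{Reg}_K\le\frac14\sum_{k\le K}\mathbb E_kY_k\le S_{K+1}(\Psi^*)+\tau\le\Gamma+\tau .
$$

This proves the lemma. ∎

### A.4 Proof of Theorem 3

The set $\Theta$ is compact and convex, contains $\Psi^*$, and has dimension at most $d$. Its uniform measure is taken in its affine hull. If $\Theta$ is a single point, there is nothing to prove.

Every critic in $\Theta$ has $Q,V\in[0,B/2]$, so its TD errors are bounded by $B$. This includes $\Psi_k$. Each $S_k$ is concave, so each $\nu_k$ is log-concave. We verify the conditions of Lemma 2 with $W=C\Lambda$.

*Step 1: $Z_k\le1$.* We use two standard facts [27, Chapter 2]. Affine images of log-concave measures are log-concave. By Borell's lemma, there is a universal $C_0$ such that $\|Y\|_3\le C_0\|Y\|_1$ for every real random variable $Y$ with a log-concave law.

Fix the trajectory of episode $k$, and let $Y=\eta X_k(\Psi)$ with $\Psi\sim\nu_k$. By (13), $Y$ has mean zero. Each ratio $\Psi/\Psi_k$ is nonnegative with mean one, so

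$$
\|Y\|_1\le2\eta TB\le\frac1{8W}.
$$

The function $e^{y-y^2}$ has a bounded third derivative. Hence $e^{y-y^2}\le1+y-\frac12y^2+C_1|y|^3$ for all $y$, with $C_1$ universal. Also,

$$
\mathbb E|Y|^3\le C_0^3\|Y\|_1^3\le C_0^3\|Y\|_1\,\mathbb EY^2 .
$$

Since $\Lambda\ge1$, a sufficiently large $C$ gives $C_1\mathbb E|Y|^3\le\frac12\mathbb EY^2$. Thus $Z_{k+1}/Z_k=\mathbb Ee^{Y-Y^2}\le1$.

*Step 2: an upper bound on $S_k$.* On $\Theta$ we have $|\eta X_j|\le e^{B/(2\lambda)}$. Therefore $S_k\ge-1/\epsilon$ for $k\le K+1$, where $\epsilon=(2Ke^{B/\lambda})^{-1}\le\frac12$.

Let $\Psi'$ maximize $S_k$. The set $(1-\epsilon)\Psi'+\epsilon\Theta$ has $\nu_1$-measure at least $\epsilon^d$. By concavity, $S_k\ge(1-\epsilon)S_k(\Psi')-1$ on this set. Since $Z_k\le1$,

$$
\max_\Theta S_k\le\Gamma:=2+2d\Big(\frac B\lambda+\log2K\Big).
$$

*Step 3: a lower bound on $\Psi_k$.* Suppose $S_k(\Psi^*)\ge-\tau$. Put $b=d+\Gamma+\tau$ and $\theta=1/(b+1)$. For every $\Psi\in\Theta$, concavity and Step 2 give

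$$
S_k\big((1-\theta)\Psi+\theta\Psi^*\big)\ge S_k(\Psi)-\theta(\Gamma+\tau).
$$

A change of variables shows that the set $I=(1-\theta)\Theta+\theta\Psi^*$ satisfies

$$
\nu_k(I)\ge(1-\theta)^de^{-\theta(\Gamma+\tau)}\ge e^{-d/b}e^{-(\Gamma+\tau)/b}=e^{-1}.
$$

All members of $\Theta$ are positive, and all members of $I$ are pointwise at least $\theta\Psi^*$. Hence $\Psi_k\ge\theta\Psi^*/e$. For sufficiently large $C$, this gives $\Psi^*\le e(b+1)\Psi_k\le W\Psi_k$.

Lemma 2 now applies. Since $\Gamma+\tau\le4\Lambda$, it gives the theorem with $C'=256C$. ∎

### A.5 Proof of Theorem 4

Let $\delta_t^\Psi$ be the TD error of a member $\Psi$. By (1), the TD error of the mean critic satisfies

$$
e^{-\delta_t/\lambda}=\int\frac{\Psi(s_t,u_t)}{\Psi_k(s_t,u_t)}\,e^{-\delta_t^\Psi/\lambda}\,d\nu_k(\Psi).
$$

The right side is a weighted average, so $|\delta_t|\le B$. The diameter bound gives $W^{-1}\le\Psi/\Psi_k\le W$ for every member. Hence $|X_k(\Psi)|\le WTB$, and $|\eta X_k(\Psi)|\le\frac12$ in both (a) and (b).

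Since $e^{y-y^2}\le1+y$ for $y\ge-\frac12$, equation (13) gives $Z_{k+1}\le Z_k\le1$. Every member therefore satisfies

$$
S_k(\Psi)\le\log N .
\tag{14}
$$

*Part (a).* Apply Lemma 2 with $\Gamma=\log N$. The parameters do not depend on $K$, and regret is nondecreasing in $K$. The bound therefore holds for all $K$ simultaneously.

For the forward divergence, let $z=dp^*/dp^{\pi_k}$. The mean critic and its state value are within $L$ of $Q^*$ and $V^*$, so $\log z\le2TL/\lambda$. For all $z>0$,

$$
z\log z-z+1\le(1+\log^+z)(z-1-\log z).
$$

For $z\le1$, both sides vanish to first order at $z=1$, and their second derivatives satisfy $1/z\le1/z^2$. For $z=e^x\ge1$, the inequality is equivalent to $2+2x+x^2\le2e^x$. Integrate it against $p^{\pi_k}$ and use (2).

*Part (b).* By (14),

$$
\sum_kX_k(\Psi^\circ)\le\frac{\log N}\eta+\eta K(WTB)^2=2WTB\sqrt{K\log N}.
$$

Take expectations and apply Theorem 1.

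*Part (c).* Take $n$ initial states, $A=\lceil e^{L/\lambda}\rceil\ge8$ actions, and uniform $\mu$. At each state one hidden action costs $0$, and all others cost $L$. The $A^n$ cost functions form the class. Choose the hidden actions independently and uniformly, and present each state $\lfloor A/4\rfloor+1$ times.

Before any such visit, at most $A/4$ actions have been tried at that state. With probability at least $3/4$, the hidden action $u^*$ is not among them. Conditionally on such a history, it is uniform on at least $3A/4$ actions. The learner's policy then has $\mathbb E\pi(u^*)\le4/(3A)\le1/6$, whereas

$$
\pi^*(u^*)=\frac{e^{L/\lambda}}{e^{L/\lambda}+A-1}\ge\frac12 .
$$

By (2), Pinsker's inequality and Jensen's inequality, the expected regret of the visit is at least $\frac34\cdot\frac{2\lambda}9=\frac\lambda6$. The total is at least $\lambda nA/24$. Since $\log N=n\log A\le2nL/\lambda$, the claimed bound holds on average over the problems, and hence for one of them. ∎

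### A.6 Proofs of Propositions 1 and 2

The argument of A.2 uses only the form (4), inequality (8), condition (9) and $J^\pi\ge V^*$. It therefore transfers to any actor for which these hold.

*Proposition 1.* Put $E=V-V^\circ$ and $w_t=e^{E(t,s_t)/\lambda}$. Define $d\delta^\circ$ from $V^\circ$ along the same controlled trajectory. Substituting $u=-R^{-1}g^\top\nabla V$ into Itô's formula shows that $d\delta^\circ$ has drift $\mathcal R^\circ+\frac12\nabla E^\top\Xi\nabla E$. Itô's formula also gives

$$
\lambda\,dw_t=w_t(d\delta-d\delta^\circ)+\frac{w_t}{2\lambda}\nabla E^\top\sigma\sigma^\top\nabla E\,dt .
$$

All stochastic integrands are bounded. Consequently,

$$
\mathbb E\int_{[0,T)}w\,d\delta
=\lambda\,\mathbb E(w_T-w_0)+\mathbb E\int_0^Tw\Big(\mathcal R^\circ+\tfrac12\nabla E^\top\big(\Xi-\lambda^{-1}\sigma\sigma^\top\big)\nabla E\Big)dt
\le\lambda\,\mathbb E(w_T-w_0).
$$

Since $q_f\le V^\circ(T,\cdot)$, the terminal atom contributes at most $-\lambda w_T\log w_T\le\lambda(1-w_T)$. Thus

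$$
\mathbb E\int_{[0,T]}w\,d\delta\le\lambda(1-w_0)\le V^\circ(0,s_0)-V(0,s_0).
$$

Subtracting this from $\mathbb E\int_{[0,T]}d\delta=J^\pi-V(0,s_0)$ proves the inequality.

Each $\xi_i$ is a bounded random variable plus a continuous martingale with bounded quadratic variation. The bounds are uniform in $\alpha\in[0,D]^d$ and the initial state. Hence (9) holds for a finite $G$ determined by them. ∎

*Proposition 2.* Within one block, let $(\tilde V,\tilde Q)$ and $(\tilde V^\circ,\tilde Q^\circ)$ be the optimal functions for the terminal costs $V$ and $V^\circ$. The actor is soft greedy for $\tilde Q$.

As in (10), the conditional mean of $e^{(\tilde Q-\tilde Q^\circ)/\lambda}$ over an action is $e^{(\tilde V-\tilde V^\circ)/\lambda}$. At a transition, $\tilde Q-\tilde Q^\circ$ is the conditional mean of $\tilde V-\tilde V^\circ$ at the next state. By Jensen's inequality, $e^{(\tilde V-\tilde V^\circ)/\lambda}$ is therefore a submartingale within the block.

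Put $w_j=e^{(V-V^\circ)(z_j)/\lambda}$ and $w_{n+1}=1$. Using $V^\circ\ge\mathcal TV^\circ$, we obtain

$$
w_j\Big(1+\frac{\delta_j}\lambda\Big)\le w_je^{\delta_j/\lambda}\le e^{(\mathcal TV-\mathcal TV^\circ)(z_j)/\lambda}\le\mathbb E[w_{j+1}\mid z_j].
$$

Hence $\mathbb E\sum_jw_j\delta_j\le\lambda(1-w_1)\le V^\circ(z_1)-V(z_1)$. Subtracting this from $\mathbb E\sum_j\delta_j=J^\pi(z_1)-V(z_1)$ proves the inequality.

For the last claim, add $(2(n-j)+1)\varepsilon$ to the offsets at replanning time $j$. The resulting $V^\circ$ belongs to the class and satisfies

$$
\mathcal TV^\circ(z_j)\le V^*(z_j)+2(n-j)\varepsilon\le V^\circ(z_j),\qquad V^\circ(z_1)\le V^*(z_1)+2n\varepsilon .
$$

It is thus a certificate with $\zeta=2\varepsilon T/H$. ∎

### A.7 Proofs of Corollary 1 and Theorem 5

With uniform $\mu$, every critic satisfies $\min_uQ\le V\le\min_uQ+\lambda\log A$. Also, $J_0^\pi\le J^\pi$ for every policy.

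*Corollary 1.* Put $\lambda=\varepsilon/(T\log(3dA))$. Use a separate copy of each feature at each time, giving $dT$ offsets, and take $D=2$. Set

$$
\alpha_{t,i}^\circ=\alpha_{t,i}^*+(T-t+1)\frac\varepsilon T .
$$

A soft minimum of $d$ numbers lies at most $\lambda\log d$ below their minimum. Since $\varepsilon/T\ge\lambda\log d+\lambda\log A$, we have

$$
Q^\circ(s_t,u_t)\ge Q_0^*(s_t,u_t)+(T-t)\frac\varepsilon T+\lambda\log A,
$$

$$
V^\circ(s_{t+1})\le V_0^*(s_{t+1})+(T-t)\frac\varepsilon T+\lambda\log A .
$$

Thus $Q^\circ$ is a certificate, and $V_0^*\le V^*\le V^\circ\le V_0^*+2\varepsilon$ at initial states.

All critics take values in $[-1,3]$, so $|\delta_t|\le5$ and we can take $G=10T$. Theorem 2 with $\zeta=2\varepsilon$ bounds the unregularized average regret by

$$
18\varepsilon+\frac{240\,dT^3\log(3dA)}{\varepsilon\sqrt K}.
$$

Choose $K$ so that the second term is at most $\varepsilon$, and replace $\varepsilon$ by $\varepsilon/19$. ∎

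*Theorem 5(a).* Put $\lambda=\Delta/(2\log(AT/\varepsilon))$. Then $\lambda\le\frac12$ and $\lambda\log A\le\frac12$. Add $(T-t)\lambda\log A$ to every member of the class at time $t$. The new class satisfies the assumptions of Theorem 4 with $L=1$, $B=3$ and $W=(AT/\varepsilon)^{2/\Delta}$.

The shifted copy of $Q_0^*$ is a certificate, with $V^\circ(s_1)\le V_0^*(s_1)+T\lambda\log A$. By Theorem 4(b), the expected average of $J^{\pi_k}-V^\circ$ is at most $6WT\sqrt{(\log N)/K}\le\varepsilon$.

It remains to remove the regularization. Writing $\mathrm{Ent}$ for Shannon entropy,

$$
J^\pi=J_0^\pi+T\lambda\log A-\lambda\,\mathbb E\sum_t\mathrm{Ent}\big(\pi(\cdot|s_t)\big).
$$

Let $u^*(s)$ be the optimal action. Apply the Gibbs inequality $\mathrm{Ent}(\pi)\le\mathbb E_\pi h+\log\sum_ue^{-h(u)}$ with $h=\frac\Delta{2\lambda}\mathbf 1\{u\ne u^*(s)\}$. This gives

$$
\lambda\,\mathrm{Ent}\big(\pi(\cdot|s)\big)\le\frac\Delta2\,\pi\big(u\ne u^*(s)\mid s\big)+\frac{\lambda\varepsilon}T .
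$$

The gap assumption gives

$$
J_0^\pi-V_0^*=\mathbb E\sum_t\big(Q_0^*(s_t,u_t)-V_0^*(s_t)\big)\ge\Delta\sum_t\Pr\big(u_t\ne u^*(s_t)\big).
$$

Combining these displays with the bound on $V^\circ(s_1)$,

$$
J_0^\pi-V_0^*\le(J^\pi-V^\circ)+\tfrac12(J_0^\pi-V_0^*)+\lambda\varepsilon .
$$

The average regret is therefore at most $2\varepsilon+2\lambda\varepsilon\le3\varepsilon$.

*Theorem 5(b).* Let the state be the sequence of past actions. One default action costs $0$, and every other action costs $\Delta$. Put $m=\lfloor1/(4\Delta)\rfloor$, and hide one sequence of length $T$ with exactly $m$ non-default actions. At the last step, charge an additional $\frac12$ unless the hidden sequence was played.

Off the hidden path, the default action has value $\frac12$ and every other action has value $\frac12+\Delta$. On the path, the next hidden action has value at most $m\Delta\le\frac14$, and every other action has value at least $\frac12$. The problem therefore has gap $\Delta$, and $Q_0^*$ takes values in $[0,1]$.

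The number of hidden sequences is $N=\binom Tm(A-1)^m\le(AT)^m$. Since $T/m\ge4\sqrt T$ and $m\ge1/(8\Delta)$,

$$
N\ge(2A\sqrt T)^m\ge(AT)^{1/(16\Delta)}.
$$

Choose the hidden sequence uniformly. Until it is played, the observations do not depend on it. If $K\le N/2$, it is never played with probability at least $\frac12$. On that event every episode costs at least $\frac14$ more than the optimum, and no episode ever costs less than the optimum. The average regret is thus at least $\frac18$ for some hidden sequence. ∎
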